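# The Reachability Cost of Securing Linear Plants by Saturation and Linear Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial actuator limits keep an attacked plant away from dangerous states, but they also remove states that could have been visited safely. We determine the worst-case size of this loss, up to an absolute constant, when the saturated commands may pass through any linear time-invariant (LTI) filter. The plants are discrete-time, linear, stable and controllable; they start at rest and have symmetric polyhedral constraints. For $n$ states, the loss is the $n$-th root of the ratio between the volume of all safely reachable states and the volume that the design retains. Without a filter, it is unbounded already for $n=2$. With a filter, one saturated channel achieves loss at most $2n+\varepsilon$ on every such plant. Conversely, we construct plants with one actuator and four dangerous half-spaces on which every safe design has loss at least $cn$, whatever the filter order and the number of individually saturated channels.

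## I. INTRODUCTION

An attacker who controls the commands sent to a plant is still restricted by what the actuators accept. Kafash, Giraldo, Murguia, Cardenas and Ruths [1] turned this observation into a defense. They use Linear Matrix Inequalities (LMIs) to lower the actuator limits until no dangerous state is reachable, while trying to keep the reachable set large. Later work added required operating states [2], developed the actuator design further [3], and applied ellipsoidal bounds to controllers and monitors [4]. Escudero et al. [5] reduced the conservatism of constant limits by placing a linear filter between the bounded command and the plant.

These methods give sufficient conditions for safety. They do not say how the retained set compares with the set of all states that can be visited safely. A nonlinear supervisor, in the spirit of a reference governor [6], can retain all of those states. How close can saturation come, if it is given the best possible linear filter? Separations between linear and nonlinear control are known for feedback performance [7], [8], but we know of no earlier answer to this question.

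We prove matching upper and lower bounds for stable, controllable plants with symmetric polyhedral constraints. Let $\Lambda_n$ be the loss of the best filtered design on the worst plant with $n$ states. Then

$$cn\le\Lambda_n\le 2n$$

for an absolute constant $c>0$. Equivalently, the fraction of the safely reachable volume that can be guaranteed is $n^{-n}e^{O(n)}$.

The upper bound (Theorems 1 and 2) is independent of the poles and of the numbers of actuators and constraints. Its target ellipsoid comes from one semidefinite program with no line search. Constant limits admit no such guarantee, however they are computed (Section IV).

The lower bound (Theorem 3) applies to exact reachable sets, so better certificates cannot remove it. It is caused by bounding the channels individually: a suitable joint bound on sufficiently many channels has loss arbitrarily close to one (Proposition 1).

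The upper bound builds on the comparison of peak and RMS gains by Boyd and Doyle [9], on covariance assignment [10], and on John's extremal ellipsoid argument [11]. The lower bound uses rational approximation with geometrically spaced nodes, an idea that goes back to Newman [12], and the multiplier theorem for the Hardy space $H^1$ [13].

## II. BACKGROUND

Consider the plant

$$x_{k+1}=Fx_k+Gu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$

with $F$ Schur stable and $(F,G)$ controllable. The physical limits are $[u_k]_j^2\le\gamma_j$, with $\gamma_j>0$. The dangerous set is

$$\mathcal D=\bigcup_{i=1}^{\kappa}\{x:\ |c_i^Tx|>b_i\},\qquad b_i>0.$$

These assumptions hold throughout. Symmetric limits produce a symmetric reachable set, so we compare against symmetric constraints. With $z=(x,u)$, the constraints can be written together as

$$|a_i^Tz_k|\le1,\qquad i=1,\dots,\kappa+m. \tag{2}$$

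A *trajectory* is a sequence $(z_k)_{k\in\mathbb Z}$ satisfying (1). It is *safe* if it vanishes for all sufficiently negative $k$ and satisfies (2) for all $k$. Let $\mathcal X$ be the closure of the set of states visited by safe trajectories. It is compact, convex and symmetric, and has nonempty interior.

No safe defense can retain more than $\mathcal X$. A supervisor retains all of it, up to closure, by passing each command that has a safe continuation and replacing every other command by one that does.

A *filtered saturation* with $p$ channels is a map

$$u_k=\sum_{j=1}^p\sum_{i\ge0}h_i^j\,w^j_{k-i},\qquad |w_k^j|\le1, \tag{3}$$

started from rest, where the impulse responses $h^j$ take values in $\mathbb R^m$ and are summable. The attacker chooses the saturated commands $w$. The constant limits of [1] are the case $u_k=\operatorname{diag}(\sqrt{\hat\gamma_j})\,w_k$. The class also contains every trusted LTI inner loop driven by saturated secondary commands, as in the platoon of [1].

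Let $z^j$ be the trajectory from rest with input $h^j$. The supremum of $a^Tz_k$ over all times and commands is

$$\sigma(a)=\sum_{j=1}^p\sum_{k\ge0}|a^Tz_k^j|. \tag{4}$$

We call the design *safe* if all its trajectories are safe, that is, if $\sigma(a_i)\le1$ for all $i$. The closure $\mathcal R$ of its reachable set has support function $\sigma(c):=\sigma((c,0))$. A safe design has $\mathcal R\subseteq\mathcal X$, and we define

$$\operatorname{loss}(\mathcal R)=\left(\frac{\operatorname{vol}\mathcal X}{\operatorname{vol}\mathcal R}\right)^{1/n}.$$

Thus $\Lambda_n$ is the supremum, over plants and constraints with $n$ states, of the infimum of this loss over safe designs (3).

We write $\mathcal E(P)=\{x:x^TPx\le1\}$ and use $\|\cdot\|_*$ for the nuclear norm. On the real line, we identify a Fourier multiplier $\mu(\omega)$ with the operator it defines. The Hilbert transform is $H=-i\operatorname{sign}\omega$. For $\mu\in C^1(\mathbb R\setminus\{0\})$, put

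$$[\mu](\omega)=|\mu(\omega)|+|\omega\mu'(\omega)|.$$

This quantity satisfies $[\mu\nu]\le[\mu][\nu]$. The lower bound needs two known facts.

**Lemma 1.** *There is an absolute constant $C_0$ such that:*

*(a) If $[\mu]\le1$, $g\in L^1\cap L^2$ and $Hg\in L^1$, then $\|\mu g\|_1\le C_0(\|g\|_1+\|Hg\|_1)$.*

*(b) If $[\mu](\omega)\le\min(|\omega|/b,\ b/|\omega|)$ for some $b>0$, then $\mu$ is convolution with a function of $L^1$ norm at most $C_0$.*

Part (a) is the Hörmander–Mikhlin theorem on $H^1$ [13], [14, Ch. III]. For (b), rescale to $b=1$. Then $\mu$ extends continuously to $0$, and $\mu,\mu'$ have bounded $L^2$ norms. Plancherel's theorem and Cauchy–Schwarz give the claim.

## III. RESULTS

We first show that an energy inequality between trajectories yields a reconstruction formula for the state. The size of its kernel depends only on $n$. The splitting into even and odd indices follows [9].

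**Lemma 2.** *Let $Q>0$ and $S\in\mathbb R^{n\times n}$. Suppose that every square-summable trajectory satisfies*

$$\sum_k\|Sx_k\|^2\le\sum_kz_k^TQz_k. \tag{5}$$

*Then there are matrices $L_k$, $k\in\mathbb Z$, such that $\sum_k\|L_k\|_*\le2n$ and every safe trajectory satisfies*

$$Sx_0=\sum_kL_kQ^{1/2}z_{-k}. \tag{6}$$

***Proof:*** The sequences $(Q^{1/2}z_k)$ obtained from square-summable trajectories form a closed, shift-invariant subspace $\mathcal B$ of $\ell^2(\mathbb Z;\mathbb R^{n+m})$. Let $\Pi$ be the orthogonal projection onto $\mathcal B$. Let $J$ act at each time by the matrix $S[I\ \ 0]Q^{-1/2}$. By (5), the operator $L=J\Pi$ has norm at most one. It commutes with shifts, so its $(s,t)$ block has the form $L_{s-t}$. This gives (6) for square-summable trajectories.

Let $\mathcal B_-$ and $\mathcal B_+$ be the subspaces of $\mathcal B$ supported on $k<0$ and on $k\ge0$. A trajectory with $x_0=0$ splits into two trajectories with these supports. Hence there is an orthogonal decomposition

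$$\mathcal B=\mathcal B_-\oplus\mathcal B_+\oplus\mathcal B_0,\qquad\dim\mathcal B_0\le n.$$

Write $\Pi_-,\Pi_+,\Pi_0$ for the projections. The operator $J\Pi_0=L\Pi_0$ has rank at most $n$ and norm at most one, so $\|J\Pi_0\|_*\le n$.

The nonzero blocks of $J\Pi_-$ have $s,t\le-1$. Those of $J\Pi_+$ have $t\ge0$ and $s\ge1$, because $x_0=0$ on $\mathcal B_+$. Therefore $L$ and $J\Pi_0$ agree on the antidiagonals $s+t=0$ and $s+t=-1$.

The blocks on one antidiagonal occupy distinct block rows and columns, so their nuclear norms sum to at most $\|J\Pi_0\|_*$. The first antidiagonal contains every $L_k$ with $k$ even, and the second every $L_k$ with $k$ odd. Thus $\sum_k\|L_k\|_*\le2n$.

Finally, take a safe trajectory and set its input to zero after time $T$. The resulting trajectories are square-summable and uniformly bounded. Dominated convergence as $T\to\infty$ gives (6). ∎

### A. Analysis

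We compare $\mathcal X$ with the stationary covariances of the plant. Let $\mathcal C$ be the cone of matrices

$$\Xi=\begin{bmatrix}\Sigma&Z^T\\ Z&U\end{bmatrix}\ge0,\qquad \Sigma=[F\ \ G]\,\Xi\,[F\ \ G]^T,$$

and let

$$\mathcal F=\{\Xi\in\mathcal C:\ a_i^T\Xi a_i\le1\text{ for all }i\}.$$

The set $\mathcal F$ is compact. Indeed, the actuator constraints bound $U$, and the triangle inequality in a Euclidean norm for which $\|F\|<1$ then bounds $\Sigma$. It also contains a positive definite matrix, namely a small multiple of $\operatorname{diag}(W,I)$, where $W$ is the controllability Gramian.

Put $\mathcal M=\operatorname{conv}\{xx^T:x\in\mathcal X\}$.

**Lemma 3.** *For every $S\in\mathbb R^{n\times n}$ and $M\in\mathcal M$,*

$$\|SM^{1/2}\|_*\le2n\sqrt{v},\qquad\text{where }v=\max_{\Xi\in\mathcal F}\operatorname{tr}(S\Sigma S^T).$$

***Proof:*** The point $\Xi=0$ satisfies the scalar constraints strictly. Lagrange duality over the cone $\mathcal C$ therefore gives $\lambda_i\ge0$ with $\sum_i\lambda_i\le v$ and

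$$\operatorname{tr}(S\Sigma S^T)\le\sum_i\lambda_i\,a_i^T\Xi a_i\qquad\text{for all }\Xi\in\mathcal C.$$

For a square-summable trajectory, $\sum_kz_kz_k^T\in\mathcal C$. So (5) holds with $Q=\sum_i\lambda_ia_ia_i^T+\eta I$, for every $\eta>0$. Safe trajectories are uniformly bounded, so they satisfy $z_k^TQz_k\le v+O(\eta)$.

By continuity and shift invariance, we may assume that

$$M=\sum_j\nu_jx_0^{(j)}x_0^{(j)T}$$

for finitely many safe trajectories $z^{(j)}$ and probability weights $\nu_j$. Let $X$ have columns $\sqrt{\nu_j}\,x_0^{(j)}$, and let $Y_k$ have columns $\sqrt{\nu_j}\,Q^{1/2}z_{-k}^{(j)}$. Then $XX^T=M$, and Lemma 2 gives $SX=\sum_kL_kY_k$.

The operator norm of $Y_k$ is at most its Frobenius norm, which is at most $\sqrt{v+O(\eta)}$. Hence

$$\|SM^{1/2}\|_*=\|SX\|_*\le2n\sqrt{v+O(\eta)}.$$

Let $\eta\to0$. ∎

**Theorem 1.** *Consider a stable, controllable plant (1) with the constraints (2).*

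*(a) Every solution of*

$$\min_{\Xi\in\mathcal F}\ -\log\det\Sigma \tag{7}$$

*satisfies $\operatorname{vol}\mathcal X\le(2n)^n\operatorname{vol}\mathcal E(\Sigma^{-1})$.*

*(b) Some $\Xi\in\mathcal F$ with $\Sigma>0$ satisfies $\mathcal X\subseteq2n\,\mathcal E(\Sigma^{-1})$.*

***Proof:*** (a) First-order optimality gives $\operatorname{tr}(\Sigma^{-1}\Sigma')\le n$ for all $\Xi'\in\mathcal F$. Let $M$ maximize the determinant on $\mathcal M$. Then $M>0$, and first-order optimality gives $x^TM^{-1}x\le n$ on $\mathcal X$. Apply the arithmetic–geometric mean inequality to singular values, and then Lemma 3 with $S=\Sigma^{-1/2}$:

$$\left(\frac{\operatorname{vol}\mathcal X}{\operatorname{vol}\mathcal E(\Sigma^{-1})}\right)^{1/n}\le\sqrt n\,\det(\Sigma^{-1/2}M^{1/2})^{1/n}\le\frac{\|\Sigma^{-1/2}M^{1/2}\|_*}{\sqrt n}\le2n.$$

(b) Minimize over $\mathcal F$ the function

$$\max_{x\in\mathcal X}x^T\Sigma^{-1}x=\max_{M\in\mathcal M}\operatorname{tr}(\Sigma^{-1}M).$$

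It tends to infinity as $\Sigma$ becomes singular. Its minimum $\lambda>0$ is therefore attained at some $\Xi$ with $\Sigma\ge2\eta I$ and $\eta>0$.

Apply the minimax theorem on $\{\Xi'\in\mathcal F:\Sigma'\ge\eta I\}\times\mathcal M$. It gives an $M\in\mathcal M$ such that $\Xi$ minimizes $\operatorname{tr}(\Sigma'^{-1}M)$ on the first factor, with value $\lambda$. Small steps from $\Xi$ toward any $\Xi'\in\mathcal F$ stay in that factor. Differentiating along them gives

$$\operatorname{tr}(\Sigma^{-1}M\Sigma^{-1}\Sigma')\le\lambda\qquad\text{for all }\Xi'\in\mathcal F.$$

For $S=M^{1/2}\Sigma^{-1}$ we thus have $v\le\lambda$ and $\|SM^{1/2}\|_*=\lambda$. Lemma 3 gives $\lambda\le2n\sqrt\lambda$, so $\lambda\le4n^2$. ∎

### B. Synthesis

The ellipsoids of Theorem 1 come from constraints that hold only in mean square. Nevertheless, they can be realized to any accuracy as reachable sets of designs that are safe against every attack.

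**Theorem 2.** *Let $\Xi\in\mathcal F$ with $\Sigma>0$, and let $\varepsilon\in(0,1)$. There is a safe filtered saturation, with one channel and a finite-order filter, such that*

$$(1-\varepsilon)\,\mathcal E(\Sigma^{-1})\subseteq\mathcal R.$$

*Consequently, for every $\varepsilon>0$, a solution of (7) yields a design with loss at most $2n+\varepsilon$, and some safe design satisfies $\mathcal X\subseteq(2n+\varepsilon)\mathcal R$.*

***Proof:*** After mixing $\Xi$ with an arbitrarily small amount of a positive definite element of $\mathcal F$, we may assume $\Xi>0$. Put $K=Z\Sigma^{-1}$ and $V=U-Z\Sigma^{-1}Z^T>0$. Then

$$\Sigma=(F+GK)\Sigma(F+GK)^T+GVG^T.$$

By controllability, $F+GK$ is Schur stable.

Let $\xi_k$ be independent $\mathcal N(0,V)$ vectors. The stationary trajectory $\bar z$ with $\bar u_k=K\bar x_k+\xi_k$ is Gaussian and ergodic, and has covariance $\Xi$. Let $z^{[T]}$ be the trajectory from rest with

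$$u_k=Kx_k+\xi_k\mathbf 1_{\{0\le k<T\}}.$$

For $0\le k<T$, its state differs from $\bar x_k$ by $-(F+GK)^k\bar x_0$. After time $T$ it decays geometrically. Both transients have expected $\ell^1$ norm bounded independently of $T$. By the ergodic theorem,

$$\sigma_T(a):=\frac{\sqrt{\pi/2}}{T}\sum_{k\ge0}|a^Tz_k^{[T]}|\ \longrightarrow\ \sqrt{a^T\Xi a}$$

in probability, for each $a$.

Along a subsequence, this holds almost surely for all rational $a$. The $\sigma_T$ are seminorms, so the convergence is then uniform on the unit sphere. Fix a sample and a $T$ for which $\sigma_T(a)/\sqrt{a^T\Xi a}$ lies in $[1-\varepsilon/2,\,1+\varepsilon/2]$ for all $a\ne0$. The impulse response

$$h=\frac{\sqrt{\pi/2}}{T(1+\varepsilon/2)}\,u^{[T]}$$

has finite order, and by (4) it satisfies

$$(1-\varepsilon)\sqrt{a^T\Xi a}\le\sigma(a)\le\sqrt{a^T\Xi a}.$$

The upper bound gives safety and the lower bound gives the inclusion. The last assertion follows from Theorem 1. ∎

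This filter consists of a finite impulse response section and a state feedback around a copy of the plant. Randomness is used only to select its fixed coefficients. The proof does not bound its order, but a further factor of two in the loss does.

**Corollary 1.** *For every $\Xi\in\mathcal F$ with $\Sigma>0$, there is a safe one-channel design of order $O(n+m)$ with $\frac12\mathcal E(\Sigma^{-1})\subseteq\mathcal R$. In particular, this order suffices for $\mathcal X\subseteq4n\,\mathcal R$.*

***Proof:*** Replace $\Xi$ by a positive definite element of $\mathcal F$ that dominates $0.99\,\Xi$. The spectral representation of $\bar z$ writes this new $\Xi$ as an integral of sums of matrices $\operatorname{Re}(\zeta\zeta^*)$, where

$$\zeta=\big((e^{i\omega}I-F)^{-1}Gv,\ v\big),\qquad v\in\mathbb C^m.$$

Approximate the integral by a finite sum. By [15], any finite sum of positive semidefinite $d\times d$ matrices is approximated within a factor $1+\eta$, in the semidefinite order, by a nonnegative combination of $O(d/\eta^2)$ of its terms. After rescaling and slightly perturbing the frequencies, we obtain $O(n+m)$ pairs $(\omega_j,v_j)$ with

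$$0.8\,\Xi\le\tilde\Xi:=\tfrac12\sum_j\operatorname{Re}(\zeta_j\zeta_j^*)\le0.9\,\Xi,$$

such that $2\pi$ and the $\omega_j$ are rationally independent.

For small $\tau>0$, put $\mu_j=(1-\tau)e^{i\omega_j}$ and $h_k=\tau\operatorname{Re}\sum_jv_j\mu_j^k$. This filter has order $O(n+m)$, and the state response is

$$x_k=\tau\operatorname{Re}\sum_j(\mu_j^kI-F^k)(\mu_jI-F)^{-1}Gv_j.$$

Hence $z_k$ differs from $\tau(1-\tau)^k\operatorname{Re}\sum_j\zeta_je^{i\omega_jk}$ by a sequence of $\ell^1$ norm $O(\tau)$.

By Weyl's equidistribution theorem, $\sigma(a)\to\mathbb E|Y|$ as $\tau\to0$, uniformly on the unit sphere. Here $Y=\sum_j\operatorname{Re}(a^T\zeta_je^{i\theta_j})$, with independent uniform phases $\theta_j$. We have $\mathbb EY^2=a^T\tilde\Xi a$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives

$$\sqrt{a^T\tilde\Xi a/3}\le\mathbb E|Y|\le\sqrt{a^T\tilde\Xi a}.$$

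Since $0.9<1$ and $0.99\cdot0.8/3>1/4$, every sufficiently small $\tau$ works. ∎

## IV. ILLUSTRATIVE EXAMPLE

A two-state plant shows that the filter is essential. Take

$$F=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad G=\begin{bmatrix}1\\0\end{bmatrix},\qquad\gamma_1=1,\qquad\mathcal D=\{x:|[x]_1-[x]_2|>b\},$$

where $b=2/T$ for an integer $T\ge2$. The state stores the last two inputs. By ramping the input, we see that $\mathcal X$ is the hexagon $[-1,1]^2\setminus\mathcal D$, of area $4b-b^2$.

A constant limit $|u_k|\le s$ is safe exactly when $2s\le b$. The best one retains a square of area $b^2$. Its loss is $\sqrt{4/b-1}$, which is unbounded as $b\to0$. No improvement of the LMIs in [1] can change this.

Program (7) returns $\Sigma_{11}=\Sigma_{22}=1$ and $\Sigma_{12}=1-b^2/2$. Its ellipse has area $\pi b\sqrt{1-b^2/4}$, a fraction of $\mathcal X$ that tends to $\pi/4$.

The moving average $u_k=T^{-1}\sum_{i=0}^{T-1}w_{k-i}$ does better still. Its reachable set is the zonotope with generators $(1,0)/T$, $(0,1)/T$ and $(1-1/T)(1,1)$, which is exactly $\mathcal X$.

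## V. CASE STUDY: A PLANT THAT DEFEATS EVERY LINEAR FILTER

The example might suggest that a well-chosen filter always recovers most of $\mathcal X$. We now show that the order $n$ in Theorem 2 cannot be improved.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $n\ge7$, there is a stable, controllable plant (1) with $m=1$ and*

$$\mathcal D=\{x:|c_1^Tx|>1\}\cup\{x:|c_2^Tx|>1\}$$

*on which every safe filtered saturation has $\operatorname{loss}(\mathcal R)\ge cn$.*

Since the loss is always at least one, Theorems 2 and 3 give $cn\le\Lambda_n\le2n$ for all $n$, after decreasing $c$ if necessary.

The two constrained outputs will be a signal and an approximation of its Hilbert transform. The state will record that signal on about $n/2$ time scales. By (4), a safe linear design must control $L^1$ norms, and this confines the scale coordinates to a cross-polytope. A safe trajectory need only control peaks, and such trajectories fill a set whose volume is comparable to that of a cube.

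We work in continuous time and sample at the end. Fix the absolute constants $\delta=\pi/(8C_0)$ and $q=e^\delta$. From now on, $C$ and $c$ denote positive absolute constants that may change between occurrences.

For $k\in\mathbb Z$, let $E_k$ and $O_k$ be convolution with

$$e_k(t)=\tfrac12q^ke^{-q^k|t|},\qquad o_k(t)=\operatorname{sign}(t)\,e_k(t).$$

Both kernels have $L^1$ norm one. At $s=i\omega$, their multipliers are

$$E_k=\frac{q^{2k}}{q^{2k}-s^2},\qquad O_k=\frac{-q^ks}{q^{2k}-s^2}.$$

Write $n=2N+r$ with $r\in\{1,2\}$, and define

$$A=\frac{2\delta}{\pi}\sum_{k=1}^NO_k,$$

$$\mathcal Ty=\big(E_1y,\ (E_2-E_1)y,\ \dots,\ (E_N-E_{N-1})y,\ O_1y,\ \dots,\ O_Ny\big).$$

### A. Bounds on Impulse Responses

**Lemma 4.** *For every $y\in L^1\cap L^2$ and every $\theta\in\{-1,1\}^{2N}$,*

$$\|\theta^T\mathcal Ty\|_1\le C\,(\|y\|_1+\|Ay\|_1).$$

***Proof:*** Put $\rho_k(\omega)=\min(|\omega|/q^k,\ q^k/|\omega|)$. Direct differentiation gives

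$$[O_k]\le2\rho_k,\qquad[E_k]\le3\min(1,q^{2k}/\omega^2),\qquad[1-E_k]\le3\min(1,\omega^2/q^{2k}). \tag{8}$$

Since $E_k-E_{k-1}=(1-q^{-2})E_k(1-E_{k-1})$, we also have $[E_k-E_{k-1}]\le C\rho_k$. Summing geometric series gives

$$\sum_{k=k_1}^{k_2}\rho_k\le C\min\big(1,\ |\omega|/q^{k_1},\ q^{k_2}/|\omega|\big), \tag{9}$$

where infinite endpoints are allowed.

*Approximation of $H$.* Let $A_\infty=(2\delta/\pi)\sum_{k\in\mathbb Z}O_k$. With $\chi=\pi^{-1}\operatorname{sech}$, its multiplier is

$$-i\operatorname{sign}(\omega)\ \delta\sum_k\chi(\log|\omega|-k\delta).$$

A Riemann sum of a function $f$ with step $\delta$ differs from $\int f$ by at most $\delta\|f'\|_1$. Apply this to $\chi$ and $\chi'$, whose integrals are $1$ and $0$. We get

$$[H-A_\infty]\le\delta(\|\chi'\|_1+\|\chi''\|_1)=\frac{4\delta}{\pi}=\frac1{2C_0}. \tag{10}$$

*The middle frequencies.* Let $P=E_N(1-E_0)$ and $g=Py$. The operator $P$ has norm at most $2$ on $L^1$. By (8), $[HP]$ is bounded by an $N$-dependent multiple of $\rho_0$, so $Hg\in L^1$ by Lemma 1(b). Lemma 1(a) and (10) now give

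$$\|Hg\|_1\le\tfrac12(\|g\|_1+\|Hg\|_1)+\|A_\infty g\|_1. \tag{11}$$

Write $A_\infty=A_-+A+A_+$, where $A_-$ contains the terms with $k\le0$ and $A_+$ those with $k>N$. By (8) and (9),

$$[A_-P]\le C\rho_0,\qquad[A_+P]\le C\rho_N.$$

Lemma 1(b) gives $\|A_\infty g\|_1\le2\|Ay\|_1+C\|y\|_1$. Since $\|Hg\|_1$ is finite, (11) implies

$$\|g\|_1+\|Hg\|_1\le C(\|y\|_1+\|Ay\|_1). \tag{12}$$

*The signed sum.* Put

$$\Psi=\sum_{k=1}^N\big(\theta_k(E_k-E_{k-1})+\theta_{N+k}O_k\big),$$

so that $\theta^T\mathcal Ty=\Psi y+\theta_1E_0y$. By (9), $[\Psi]\le C\min(1,|\omega|,q^N/|\omega|)$. Decompose

$$\Psi y=\Psi g+\Psi(1-E_N)y+\Psi E_NE_0y.$$

Lemma 1(a) and (12) bound the first term. The other two multipliers satisfy $[\Psi(1-E_N)]\le C\rho_N$ and $[\Psi E_NE_0]\le C\rho_0$, so Lemma 1(b) bounds those terms by $C\|y\|_1$. Finally, $\|E_0y\|_1\le\|y\|_1$. ∎

### B. Safe Signals

**Lemma 5.** *There are real Schwartz functions $y_1,\dots,y_{2N}$ such that*

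$$\sum_j|y_j(t)|\le\tfrac12,\qquad\sum_j|Ay_j(t)|\le\tfrac12\qquad\text{for all }t,$$

*and*

$$\big|\det[\mathcal Ty_1(0),\dots,\mathcal Ty_{2N}(0)]\big|\ge c^N.$$

***Proof:*** Let $f$ be either $e^{-|t|}$ or $\operatorname{sign}(t)e^{-|t|}$, and put $f_j(t)=f(q^jt)$. For each of the two choices, take the $N$ functions

$$\psi_j=f_j-2f_{j+1}+f_{j+2}\quad(1\le j\le N-2),\qquad\psi_{N-1}=\frac{f_{N-1}}N,\qquad\psi_N=\frac{f_N}N.$$

*Peak bounds.* We claim that $\sum_j(|\psi_j(t)|+|A\psi_j(t)|)\le C$. The last two functions contribute at most $C$, because the kernel of $A$ has $L^1$ norm at most $2\delta N/\pi$.

For the others, put $\varphi=f_0-f_1$. For both choices of $f$, the function $\varphi$ is Lipschitz, $\varphi$ and $\varphi'$ decay exponentially, and $\varphi'$ has finite total variation $\operatorname{TV}(\varphi')$. We have

$$\psi_j(t)=\varphi(q^jt)-\varphi(q^{j+1}t).$$

The points $q^jt$ are monotone in $j$, so $\sum_{j\le N-2}|\psi_j(t)|\le\|\varphi'\|_1$.

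Let $g_i=o_i*\varphi$. The kernel $o_i$ has total variation $2q^i$ and equals $-q^{-i}e_i'$. Therefore

$$\|g_i\|_\infty\le\|g_i'\|_1\le\min\big(2q^i\|\varphi\|_1,\ q^{-i}\operatorname{TV}(\varphi')\big)\le Cq^{-|i|}.$$

By scaling, $O_k$ maps $\varphi(q^j\,\cdot)$ to $g_{k-j}(q^j\,\cdot)$. For $j\le N-2$, this gives

$$\frac{\pi}{2\delta}A\psi_j(t)=\sum_{i=1-j}^{N-j-1}\big(g_i(q^jt)-g_i(q^{j+1}t)\big)+g_{N-j}(q^jt)-g_{-j}(q^{j+1}t).$$

Take absolute values and sum over $j$. For each fixed $i$, the differences contribute at most $\|g_i'\|_1$. The total is at most $3\sum_{i\in\mathbb Z}\|g_i'\|_1\le C$, which proves the claim.

*Determinant.* For even $f$,

$$E_kf_j(0)=\frac{q^k}{q^k+q^j},\qquad O_kf_j(0)=0.$$

For odd $f$, we have $E_kf_j(0)=0$ and $O_kf_j(0)=-q^k/(q^k+q^j)$. Cauchy's determinant formula gives

$$\det\left[\frac{q^k}{q^k+q^j}\right]_{k,j=1}^N=2^{-N}\prod_{j<k}\tanh^2\frac{(k-j)\delta}2\ \ge\ \left(\frac12\prod_{i\ge1}\tanh^2\frac{i\delta}2\right)^N,$$

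and the infinite product is positive.

Passing from the $f_j$ to the $\psi_j$ multiplies each of the two block determinants by $N^{-2}$. Passing from the $E_k$ to their differences has determinant one. So our $2N$ functions give a determinant of absolute value at least $c^N$.

Convolve all of them with one narrow, smooth, compactly supported probability density. They become Schwartz functions, the peak bounds are preserved, and the determinant changes arbitrarily little. Dividing the functions by an absolute constant completes the proof. ∎

### C. The Plant

***Proof of Theorem 3:*** Define

$$Y(s)=\frac1{(1+s)^r}\prod_{k=1}^N\frac{q^k-s}{q^k+s},\qquad D(s)=(1+s)^r\prod_{k=1}^N(q^k+s)^2.$$

The zeros of $Y$ cancel the unstable poles of $E_k$ and $O_k$ for $1\le k\le N$. Thus $Y$, $E_kY$ and $O_kY$ are strictly proper and can all be written with denominator $D$, which is Hurwitz of degree $n$.

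Let $\dot x=F_cx+G_cu$ be the controllable companion system with characteristic polynomial $D$. Every strictly proper function with denominator $D$ is the transfer function to some linear functional of its state. Hence there are vectors $c_1,c_2$ and a matrix $\Gamma\in\mathbb R^{2N\times n}$ such that the response to any $u\in L^2$ satisfies

$$c_1^Tx=y:=Yu,\qquad c_2^Tx=Ay,\qquad\Gamma x=\mathcal Ty.$$

Take the functions $y_j$ of Lemma 5. The inputs $u_j=Y^{-1}y_j$ are real Schwartz functions, since $1/Y(i\omega)$ is rational with no real pole. In particular, $\Gamma$ has rank $2N$. Set the physical limit to $\sqrt{\gamma_1}=\sum_j\|u_j\|_\infty$.

Our plant is the zero-order-hold discretization of $(F_c,G_c)$ with a small period $\Delta$. It is Schur stable. It is controllable because the eigenvalues of $F_c$ are real. We impose two smallness conditions on $\Delta$, neither of which depends on the filter.

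*The set $\mathcal X$ is large.* Sample and hold each $u_j$, setting the samples before time $-1/\Delta$ to zero. As $\Delta\to0$, these inputs converge uniformly to the $u_j$, and so do the state responses. By Lemma 5, for small $\Delta$, every combination of the sampled inputs with coefficients in $[-1,1]$ gives a safe trajectory. The vectors $\Gamma x_0$ of these trajectories fill a parallelotope, and the determinant bound gives

$$\operatorname{vol}(\Gamma\mathcal X)\ge c^N. \tag{13}$$

*Every set $\mathcal R$ is small.* Take any safe filtered saturation. Let $u^j(t)$ be the held version of $h^j$, and let $x^j(t)$ be its continuous-time response. The actuator limit and (4) give $\sum_j\|u^j\|_1\le\Delta\sqrt{\gamma_1}$. Since $F_c$ is Hurwitz,

$$\sum_j\|\dot x^j\|_1\le K_n\Delta,$$

where $K_n$ depends only on $F_c$, $G_c$ and $\gamma_1$. Comparing the sum (4) with an integral gives, for every $d\in\mathbb R^n$,

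$$\Big|\sigma(d)-\frac1\Delta\sum_j\|d^Tx^j\|_1\Big|\le K_n\Delta\|d\|. \tag{14}$$

Choose $\Delta$ so that the right side is at most one for $d=c_1$, for $d=c_2$, and for every $d=\Gamma^T\theta$ with $\theta\in\{-1,1\}^{2N}$.

Safety gives $\sigma(c_1),\sigma(c_2)\le1$. Apply Lemma 4 to each $c_1^Tx^j$ and use (14) on both sides:

$$\sigma(\Gamma^T\theta)\le1+\frac C\Delta\sum_j\big(\|c_1^Tx^j\|_1+\|c_2^Tx^j\|_1\big)\le1+4C.$$

This holds for every sign vector $\theta$. So $\Gamma\mathcal R$ lies in an $\ell^1$ ball whose radius is an absolute constant, and

$$\operatorname{vol}(\Gamma\mathcal R)\le\frac{C^N}{(2N)!}. \tag{15}$$

*The remaining coordinates.* Complete $\Gamma x$ to a linear coordinate system; volume ratios do not change. Let $v_0$ be the $r$-dimensional volume of $\mathcal X\cap\ker\Gamma$. By Brunn's theorem, this central section is the largest of its parallel sections. Since $\mathcal R\subseteq\mathcal X$, we get

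$$\operatorname{vol}\mathcal R\le v_0\operatorname{vol}(\Gamma\mathcal R).$$

The Rogers–Shephard inequality for a section and the complementary projection of a convex body [16] gives

$$v_0\operatorname{vol}(\Gamma\mathcal X)\le\binom nr\operatorname{vol}\mathcal X.$$

Combining these with (13), (15) and $r\le2$ yields

$$\frac{\operatorname{vol}\mathcal R}{\operatorname{vol}\mathcal X}\le\frac{n^2C^N}{(2N)!}\le\left(\frac Cn\right)^n.\qquad∎$$

### D. Joint Bounds

Finally, replace the individual bounds in (3) by a joint bound $w_k\in\mathcal W$, where $\mathcal W\subset\mathbb R^p$ is a convex body symmetric about the origin. The limiter is still memoryless and the filter is still LTI.

**Proposition 1.**

*(a) On the plant of Theorem 3, every safe design with a joint bound has loss at least $cn/\sqrt p$. If $\mathcal W$ is an ellipsoid, the loss is at least $cn$, for every $p$.*

*(b) For every plant of Section II and every $\varepsilon\in(0,1)$, there is a safe design, with $\mathcal W$ an $\ell^1$ ball of sufficiently large dimension, such that $(1-\varepsilon)\mathcal X\subseteq\mathcal R$.*

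***Proof:*** (a) Ellipsoids are limits of zonotopes. So if $\mathcal W$ is an ellipsoid, some centered zonotope satisfies $\mathcal Z\subseteq\mathcal W\subseteq2\mathcal Z$. For general $\mathcal W$, John's theorem gives $\mathcal Z\subseteq\mathcal W\subseteq2\sqrt p\,\mathcal Z$. A centered zonotope is a linear image of a cube. Restricting the commands to $\mathcal Z$ therefore gives a safe design of the form (3), and Theorem 3 applies to it.

(b) Choose finitely many safe trajectories $z^{(j)}$ such that the convex hull of the points $\pm x_0^{(j)}$ contains $(1-\varepsilon/2)\mathcal X$. Use one channel for each pair $(j,\tau)$ with $0\le\tau<T$, with impulse response

$$h_k^{j,\tau}=T^{-1}u^{(j)}_{k-\tau}\,\mathbf 1_{\{0\le k<T\}}.$$

Its state response is $T^{-1}(x^{(j)}_{k-\tau}-F^kx^{(j)}_{-\tau})$ for $0\le k\le T$, and it decays freely afterwards. For an $\ell^1$ ball, the sum over channels in (4) becomes a maximum at each time. Thus

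$$\sigma(a)=\frac1T\sum_{k=0}^{T-1}\max_{j,\tau}|a^Tz^{(j)}_{k-\tau}|+O(\|a\|/T).$$

The main term is at most one when $a=a_i$. Taking $\tau=k$ shows that it is always at least $\max_j|a^Tz_0^{(j)}|$. Scale the filter by $1-O(1/T)$ to make it safe, and take $T$ large. ∎

Part (a) covers the discrete-time form of the architecture in [5] with a centered command ellipsoid. It also shows that any symmetric convex joint bound needs $\Omega(n^2)$ channels to achieve bounded loss on these single-actuator plants.

## VI. CONCLUSION

For stable, controllable plants with symmetric polyhedral constraints, we have determined how far linear filtering can improve the reachable set retained by actuator saturation. Constant limits have unbounded loss. A linear filter reduces the worst-case loss to order $n$, and no LTI filter fed by individually saturated commands improves that order.

The constant in the lower bound is small and has not been optimized. The criterion, as in [1], is the size of the reachable set, and the filters constructed here may be slow. Determining the sharp constant, and the loss when states must be reached by a deadline, are natural next steps.
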